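# Large k-Cuts in Bounded-Degree Graphs via First-Fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Halldórsson and Lau that, in an unweighted loopless multigraph of maximum degree $\Delta$, one can efficiently find a $k$-cut containing at least a $\frac{k-1}{k}(1+\frac{1}{2\Delta+k-1})$ fraction of the edges. A single greedy pass over the vertices, in any order, suffices if ties go to the lowest-numbered class. The algorithm is deterministic and takes linear time, and its analysis is one double count.

For $\Delta\ge k$, the same count determines the exact fraction that this algorithm guarantees, namely $\frac{k-1}{k}(1+\frac{1}{2\Delta-k+1})$.

## 1 Introduction

The MAX $k$-CUT problem asks for a division of the vertices of a graph into $k$ classes with as many edges as possible running between classes. A natural heuristic takes the vertices one at a time and puts each in a class where it has the fewest neighbors. This cuts at least a $\frac{k-1}{k}$ fraction of the edges, and if ties are broken carelessly it may cut no more.

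More can be guaranteed when degrees are bounded. Halldórsson and Lau [4, Theorem 6] showed that the fraction

$$\frac{k-1}{k}\left(1+\frac{1}{2\Delta+k-1}\right) \tag{1}$$

can be reached in $O(\Delta n)$ time on graphs with $n$ vertices and maximum degree $\Delta$. We show that the greedy heuristic already reaches it, provided that it breaks ties as first-fit coloring does.

**Our results** Section 2 fixes the notation. In Section 3 we prove that the greedy algorithm with first-fit tie-breaking attains (1) on every unweighted loopless multigraph, for every $k$ and every vertex order. It runs in $O(n+m)$ time, where $m$ is the number of edges, and need not know $\Delta$. The proof uses no outside result.

Section 4 is not needed for (1). There we show that, for $\Delta\ge k$, the denominator $2\Delta+k-1$ can be lowered to $2\Delta-k+1$, and that this is tight for the algorithm.

**Previous results** Greedy placement for MAX $k$-CUT goes back at least to Sahni and Gonzalez [8]. For its use with specially chosen vertex orders, see Bollobás and Scott [2].

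The proof of (1) in [4] extends a partitioning argument of Lovász [7]. It runs a local search against a matrix of degree bounds and proves termination by a potential function. It then runs a second local search and checks that this preserves the first local optimum. Two ideas in its final count are also at the center of ours: a slight bias among the classes gives a gain that depends on the class sizes, and the class sizes are bounded from below in terms of the number of uncut edges. Our observation is that both already hold when each vertex looks only at its predecessors, so that no vertex ever has to move. We have not found this analysis in the literature. It does not give the bounds on individual vertex degrees that are also obtained in [4].

The shortest other route to (1) that we know is the classical merging of color classes; see Locke [6], Andersen, Grant and Linial [1], and Lehel and Tuza [5], or [3] for a recent account with $k=2$. One colors the graph properly with $\Delta+1$ colors by first-fit, and distributes the colors at random among $k$ groups of nearly equal size. To get a deterministic algorithm, one then removes the randomness, for instance by conditional expectations. That method allows edge weights and gives the best possible fraction, which is that of $K_{\Delta+1}$. We do not improve on this fraction. The gain here is in simplicity: our whole algorithm is the first of those three steps, run with only $k$ colors, and there is nothing to merge or derandomize.

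## 2 Preliminaries

Throughout, $G=(V,E)$ is an unweighted graph with $n$ vertices, $m$ edges and maximum degree $\Delta\ge1$, and $k$ is a positive integer. Parallel edges are allowed and are counted with multiplicity. Loops, which can never be cut, are excluded.

**Cuts** A *$k$-partition* is a map $f:V\to\{1,\dots,k\}$, with classes $V_t=f^{-1}(t)$, some possibly empty. An edge is *cut* if its endpoints lie in different classes. We write $U$ for the number of uncut edges. Following [4], an algorithm has *absolute ratio* $\epsilon$ if it always cuts at least $\epsilon m$ edges.

**Vertex orders** Fix any order of $V$, so that each edge has an *earlier* and a *later* endpoint. Let $b_t(v)$ be the number of edges joining $v$ to earlier vertices in $V_t$. Let $e_t$ be the number of edges whose earlier endpoint is in $V_t$. Counting each edge at its later endpoint gives

$$e_t=\sum_v b_t(v),\qquad U=\sum_v b_{f(v)}(v).$$

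## 3 First-Fit Partitioning

Let FF be the following procedure.

> **for** each vertex $v$, in order, **do**
>   $f(v)\leftarrow$ the least $t\in\{1,\dots,k\}$ that minimizes $b_t(v)$
> **output** $f$

The numbers $b_t(v)$ depend only on earlier vertices, so they are known when $v$ is reached and never change afterwards. All that we need about FF is the next inequality.

**Lemma 1** *The partition computed by* FF *satisfies, for $t=1,\dots,k$,*

$$e_t\;\ge\;U+\sum_{s>t}|V_s|. \tag{2}$$

**Proof.** Every vertex $v$ has $b_t(v)\ge b_{f(v)}(v)$. If $f(v)>t$, the tie-breaking rule gives $b_t(v)\ge b_{f(v)}(v)+1$. Sum over $v$. ∎

The theorem of Halldórsson and Lau now follows.

**Theorem 2** *On loopless multigraphs of maximum degree $\Delta$, and for any vertex order,* FF *approximates* MAX $k$-CUT *within an absolute ratio of $\frac{k-1}{k}(1+\frac{1}{2\Delta+k-1})$.*

**Proof.** By (2), $\Delta|V_t|\ge e_t\ge U$, so every class has at least $U/\Delta$ vertices. Summing (2) over $t$ therefore gives

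$$m\;=\;\sum_{t=1}^k e_t\;\ge\;kU+\binom k2\frac{U}{\Delta}\;=\;kU\cdot\frac{2\Delta+k-1}{2\Delta}.$$

Thus $U\le\frac mk\left(1-\frac{k-1}{2\Delta+k-1}\right)$, that is, $m-U\ge m\,\frac{k-1}{k}\left(1+\frac{1}{2\Delta+k-1}\right)$. ∎

**Time complexity** Suppose $v$ has $b$ edges to earlier vertices. If $b<k$, one of $b_1(v),\dots,b_{b+1}(v)$ is zero. Hence only the first $\min(k,b+1)$ classes need to be examined, and one scan of the edges at $v$ provides their counts. The total time is $O(n+m)$, independent of $k$. This is within the $O(\Delta n)$ bound of [4].

## 4 Tight Analysis

If $\Delta<k$, every vertex finds a class with $b_t(v)=0$, and FF cuts all the edges. In the remaining case, a more careful bound on the class sizes gives the exact guarantee.

**Theorem 3** *Let $\Delta\ge k$. On loopless multigraphs of maximum degree $\Delta$, and for any vertex order,* FF *has an absolute ratio of*

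$$\frac{k-1}{k}\left(1+\frac{1}{2\Delta-k+1}\right).$$

*For all such $k$ and $\Delta$, there is a simple graph with a vertex order on which* FF *cuts exactly this fraction of the edges.*

**Proof.** Put $a=\Delta-k+1\ge1$, and let $V_t$ be a smallest class. A vertex of $V_t$ has an earlier neighbor in each of $V_1,\dots,V_{t-1}$, so it is the earlier endpoint of at most $\Delta-t+1$ edges. Together with (2), this gives

$$(\Delta-t+1)\,|V_t|\;\ge\;e_t\;\ge\;U+(k-t)\,|V_t|.$$

Hence $|V_t|\ge U/a$, and the same bound holds for every class. Summing (2) as before,

$$m\;\ge\;kU+\binom k2\frac Ua. \tag{3}$$

This is the inequality in the proof of Theorem 2 with $a$ in place of $\Delta$. Since $2a+k-1=2\Delta-k+1$, the stated ratio follows.

For tightness, list the vertices of a $k$-clique, followed by $a$ pairwise nonadjacent vertices, each joined to the whole clique. The clique vertices have degree $\Delta$ and the others have degree $k\le\Delta$. FF puts one clique vertex in each class, after which each of the other vertices creates exactly one uncut edge. So $U=a$ and $m=ka+\binom k2$, and (3) holds with equality. ∎

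Finally, the tie-breaking rule cannot simply be dropped. Let $k\ge2$ divide $\Delta$, and present one side of $K_{\Delta,\Delta}$ before the other. All choices on the first side are ties, so an unrestricted greedy algorithm may spread that side evenly over the classes. Each vertex on the second side then leaves $\Delta/k$ edges uncut wherever it goes, and the fraction cut is exactly $\frac{k-1}{k}$.
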